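# A Short Proof of the Comparison of Lagrangian and McCormick Bounds for the Pooling Problem

Claude

*Autonomous unpublished manuscript*

Pooling problems are bilinear programs that describe the blending of raw materials in intermediate tanks. For the standard formulation with finite variable bounds, Adhya, Tawarmalani, and Sahinidis compared the McCormick linear program with the Lagrangian relaxation that dualizes every constraint except those bounds. They showed that the Lagrangian bound is never weaker, is the same for a single quality, and can be strictly stronger for multiple qualities. We prove all three statements from linear-programming duality, one identity, and one example that can be checked by hand. The example works for every number $l\ge2$ of qualities. We also show that, when flows have zero lower bounds and demands are nonnegative, the two relaxations differ by a factor of at most $2^{l-1}$, and that this factor is attained.

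## 1. Introduction

When several streams share a tank, every product drawn from the tank receives the same mixture. The amount of a component delivered is then the product of an unknown flow and an unknown quality, so the planning problem is nonconvex. Branch-and-bound methods for it depend on good lower bounds.

One such bound, $z_{\rm LP}$, comes from replacing each product by its McCormick estimators [12]. Another, $z_{\rm LR}$, comes from keeping the products and dualizing all constraints except the variable bounds. Suppose that both use the same finite variable bounds. The main result of Adhya et al. [1, Theorems 6.1, 6.3, and 6.4] has three parts:

1. With a single quality, $z_{\rm LR}=z_{\rm LP}$.
2. With any number of qualities, $z_{\rm LR}\ge z_{\rm LP}$.
3. With multiple qualities, there are instances for which $z_{\rm LR}>z_{\rm LP}$.

The purpose of this paper is to give a short and complete proof of this result. We write both bounds with the same affine function, minimized over two nested sets. The inclusion gives the second statement. For a single quality, the smaller set contains every vertex of the larger, which gives the first. For the third, we exhibit a feasible point and a vector of multipliers in closed form.

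Section 2 states the problem, and Section 3 reviews earlier work. Section 4 puts the two bounds in a common form. Section 5 proves the only lemma, and Section 6 proves the three statements. Section 7, which is not needed for them, bounds the size of the improvement.

## 2. Problem Description

We use the formulation of [1], with the notation of Table 1.

**Table 1. Nomenclature**

| symbol | meaning |
|---|---|
| $i,\ j,\ k,\ w$ | indices of streams, pools, products, and qualities |
| $r,\ l$ | numbers of products and qualities |
| $c_{ij},\ \lambda_{ijw}$ | unit cost and qualities of stream $i$ into pool $j$ |
| $d_k,\ S_k,\ Z_{kw}$ | unit price, demand, and quality limits of product $k$ |
| $f_{ij},\ x_{jk}$ | flows into and out of pool $j$ |
| $q_{jw}$ | quality $w$ of pool $j$ |
| $\xi_{jkw}$ | variable standing for $q_{jw}x_{jk}$ |

Write $y=(f,x,q,\xi)$. The pooling problem is

**(P)**

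$$\min\ C(y)=\sum_{j,i}c_{ij}f_{ij}-\sum_{j,k}d_kx_{jk}$$

subject to, for all values of the free indices,

$$\sum_i f_{ij}-\sum_k x_{jk}=0 \tag{1}$$

$$\sum_k \xi_{jkw}-\sum_i\lambda_{ijw}f_{ij}=0 \tag{2}$$

$$\sum_j x_{jk}-S_k\le0 \tag{3}$$

$$\sum_j(\xi_{jkw}-Z_{kw}x_{jk})\le0 \tag{4}$$

$$f^L\le f\le f^U,\qquad x^L\le x\le x^U,\qquad q^L\le q\le q^U \tag{5}$$

$$\xi_{jkw}=q_{jw}x_{jk}. \tag{6}$$

Equations 1 and 2 balance mass and quality in each pool. Constraints 3 and 4 impose the demands and the quality limits. Throughout, the intervals in (5) are finite and nonempty, and they may be single points. The optimal value of (P) is denoted by $z_{\rm P}$. An infeasible problem has value $+\infty$.

## 3. Literature Review

The pooling problem goes back to Haverly [10]. Ben-Tal et al. [4] studied a Lagrangian dual of a different formulation. Tawarmalani and Sahinidis [18] developed the stronger $pq$-formulation, and Gupte et al. [8] survey the resulting relaxations. Here we consider only (P).

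Adhya et al. [1] separate the Lagrangian subproblem by pools and reformulate each piece as a mixed integer program. They obtain dominance by dualizing the McCormick program and comparing subproblems. We keep this idea but need no reformulation. For a single quality they invoke an envelope theorem of Rikun [15]. They establish strictness by numerically solving an instance with two pools, four products, and four qualities.

The shortest other route that we know to the first two statements combines two standard results. The first is that Lagrangian duality amounts to convexifying the constraints that are not dualized (Geoffrion [7]). The second is that the McCormick inequalities give the convex hull for products that share one variable. This follows from the theorem of Padberg [14] on acyclic graphs; see also Gupte et al. [9] and the recent account of Oh and Yang [13]. Our Lemma 5.1 is this known hull property in explicit form. Its proof is the two-term case of the disjunctive argument of Balas [3] and Sherali and Adams [17], and we claim no novelty for it.

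Luedtke et al. [11] and Boland et al. [5] study gaps between McCormick estimators and convex envelopes. Such a gap does not by itself prove the third statement, because it must survive constraints 1–4 and the optimization of the multipliers. Our example uses mutually incompatible products drawn from one pool. This device appears in the independent-set reduction of Alfaki and Haugland [2], and Dey and Gupte [6] give related worst-case examples for the $pq$-relaxation. To our knowledge, the closed-form proof of strictness and the factor in Section 7 are new.

Table 2 compares the three routes.

**Table 2. Ingredients of the Proofs**

| statement | Adhya et al. [1] | standard results | this paper |
|---|---|---|---|
| equality | decomposition, convexification, Rikun's theorem | convexification theorem, hull theorem | one identity |
| dominance | mixed integer reformulation, LP duality | convexification theorem | LP duality |
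| strictness | numerical solution | numerical example of [1] | substitution of one point and one multiplier vector |

## 4. Lagrangian Lower Bounding

Let $G$ be the set of points satisfying (5) and (6). Let $M$ be the polytope defined by (5) and the four McCormick inequalities for each triple $(j,k,w)$. With indices omitted, these can be arranged as

$$x^L(q-q^L)\ \le\ \xi-q^Lx\ \le\ x^U(q-q^L), \tag{7}$$

$$x^L(q^U-q)\ \le\ q^Ux-\xi\ \le\ x^U(q^U-q). \tag{8}$$

When $\xi=qx$, the middle terms are $x(q-q^L)$ and $x(q^U-q)$, so both lines follow from (5). Hence $G\subseteq M$.

The McCormick bound $z_{\rm LP}$ is the minimum of $C$ over the points of $M$ satisfying (1)–(4).

Attach multipliers $v_j$, $v'_{jw}$, $u_k\ge0$, and $u'_{kw}\ge0$ to (1)–(4), respectively, and collect them in a vector $\mu$. Let $\mathcal L(y,\mu)$ be $C(y)$ plus the left-hand sides of (1)–(4), each weighted by its multiplier. This function is affine in $y$. The Lagrangian bound of [1] is, by definition,

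$$z_{\rm LR}=\sup_\mu\ \min_{y\in G}\ \mathcal L(y,\mu). \tag{9}$$

At a feasible point of (P) we have $\mathcal L\le C$, so $z_{\rm LR}\le z_{\rm P}$.

We use two textbook facts about a nonempty polytope [16]. First, an affine function attains its minimum over the polytope at a vertex. Second, by linear-programming duality, the minimum of an affine function over the polytope under additional affine constraints equals the value of the Lagrangian dual of those constraints. Both values are $+\infty$ if the constraints cannot be met. The second fact gives

$$z_{\rm LP}=\sup_\mu\ \min_{y\in M}\ \mathcal L(y,\mu). \tag{10}$$

## 5. A Property of the McCormick Polytope

Fix one pool and one quality, and omit their indices.

**Lemma 5.1.** *For every point of $M$ there are $t\in[0,1]$ and $a_k,b_k\in[x_k^L,x_k^U]$ such that, for all $k$,*

$$(x_k,\ q,\ \xi_k)=(1-t)\,(a_k,\ q^L,\ q^La_k)+t\,(b_k,\ q^U,\ q^Ub_k). \tag{11}$$

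*Proof.* If $q=q^L$ or $q=q^U$, then (7) or (8) forces $\xi_k=qx_k$. Take $a_k=b_k=x_k$, and $t=0$ or $t=1$ accordingly. Otherwise, set

$$t=\frac{q-q^L}{q^U-q^L},\qquad a_k=\frac{q^Ux_k-\xi_k}{q^U-q},\qquad b_k=\frac{\xi_k-q^Lx_k}{q-q^L}.$$

Inequalities 8 and 7 say that $a_k$ and $b_k$ lie in $[x_k^L,x_k^U]$. Substitution gives (11). □

## 6. Comparisons of Bounds

### 6.1. Single-Quality Pooling Problems

**Theorem 6.1.** *If $l=1$, then $z_{\rm LR}=z_{\rm LP}$.*

*Proof.* Let $y$ be a vertex of $M$, and choose any pool. Replace the coordinates of that pool by the first triples on the right of (11), and separately by the second triples, leaving all other coordinates unchanged. The new triples are exact products within the bounds, so both resulting points lie in $M$.

The vertex $y$ is a convex combination of these two points, so it equals one of them. Thus (6) holds for the chosen pool. The pool was arbitrary, so $y\in G$.

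Since $G\subseteq M$ and $G$ contains every vertex of $M$, the inner minima in (9) and (10) agree for every $\mu$. □

### 6.2. Multiple-Quality Case

**Theorem 6.2.** *For every $l$, we have $z_{\rm LR}\ge z_{\rm LP}$.*

*Proof.* Compare (9) and (10), using $G\subseteq M$. □

**Example 1.** Let $l\ge2$, and let $V\subseteq\{0,1\}^l$ have $r\ge3$ elements. There is one pool, whose index we omit. For each $s\in V$ there is one stream and one product. With $|s|=\sum_w s_w$, their data are

$$\lambda_{sw}=Z_{sw}=s_w,\qquad c_s=l-|s|,\qquad d_s=c_s+1,\qquad S_s=1.$$

All flows and pool qualities have bounds $[0,1]$.

**Theorem 6.3.** *In Example 1,*

$$z_{\rm LP}\le-\frac r2<-1=z_{\rm LR}=z_{\rm P}.$$

*In particular, for every $l\ge2$ the Lagrangian bound can be strictly stronger than the McCormick bound.*

*Proof.* Set $f_s=x_s=q_w=\tfrac12$ and $\xi_{sw}=\tfrac12s_w$. Constraints 1, 2, and 4 hold with equality, and (3) and (5) hold. Inequalities 7 and 8 read $0\le\xi_{sw}\le\tfrac12$ and $0\le\tfrac12-\xi_{sw}\le\tfrac12$, so they hold too. The cost is $-r/2$, and hence $z_{\rm LP}\le-r/2$.

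Next, choose the multipliers

$$v=-l,\qquad v'_w=-1,\qquad u_s=0,\qquad u'_{sw}=2(1-s_w).$$

The coefficient of $f_s$ in $\mathcal L$ is $c_s-l+|s|=0$. On $G$, the coefficient of $x_s$ is

$$-d_s+l-\sum_wq_w+2\sum_{w:\,s_w=0}q_w=\|q-s\|_1-1,$$

where $\|q-s\|_1=\sum_{w:\,s_w=0}q_w+\sum_{w:\,s_w=1}(1-q_w)$. Thus, on $G$,

$$\mathcal L=\sum_{s\in V}x_s\,\bigl(\|q-s\|_1-1\bigr). \tag{12}$$

For fixed $x$, this is affine in $q\in[0,1]^l$, so it is minimized at some $q\in\{0,1\}^l$. There, every term with $s\ne q$ is nonnegative, and the term with $s=q$, if present, is at least $-1$. Hence $z_{\rm LR}\ge-1$.

Finally, take any $s\in V$, and set $q=s$, $f_s=x_s=1$, and all other flows to zero. This is feasible for (P) and costs $-1$. Therefore $z_{\rm LR}\le z_{\rm P}\le-1$. □

Table 3 shows a three-product instance with two qualities, for which $z_{\rm LP}\le-3/2$ and $z_{\rm LR}=-1$. Each of its variable bounds is attained by one of the optimal solutions just described. The gap is therefore not caused by loose bounds.

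**Table 3. Example 1 with Two Qualities and Three Products**

| stream qualities and product limits $s$ | cost | price | coefficient of $x_s$ in (12) |
|---|---|---|---|
| $(0,0)$ | 2 | 3 | $q_1+q_2-1$ |
| $(1,0)$ | 1 | 2 | $q_2-q_1$ |
| $(0,1)$ | 1 | 2 | $q_1-q_2$ |

This completes the proof of the result of Adhya et al.

## 7. Size of the Improvement

With $V=\{0,1\}^l$, Example 1 separates the two bounds by a factor of at least $2^{l-1}$. Under the following assumptions, no instance separates them further.

**Theorem 7.1.** *If $f^L=0$, $x^L=0$, and all $S_k\ge0$, then*

$$2^{l-1}z_{\rm LR}\le z_{\rm LP}\le z_{\rm LR}\le0.$$

*For every $l\ge2$, the first inequality holds with equality in Example 1 with $V=\{0,1\}^l$.*

*Proof.* Zero flow is feasible, so $z_{\rm LR}\le0$. The middle inequality is Theorem 6.2.

For the first inequality, fix $\mu$. For suitable constants $\gamma$, $\beta$, and $\alpha$, we can write $\mathcal L=\mathcal L_0+\sum_j\mathcal L_j$, where

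$$\mathcal L_0=\sum_{j,i}\gamma_{ij}f_{ij}-\sum_ku_kS_k,\qquad \mathcal L_j=\sum_k\Bigl(\beta_{jk}x_{jk}+\sum_w\alpha_{jkw}\xi_{jkw}\Bigr).$$

Let $\theta_0$ and $\theta_j$ be the minima of these functions over $G$. They involve separate blocks of variables, so $\min_G\mathcal L=\theta_0+\sum_j\theta_j$. Taking zero flow shows that each of these minima is nonpositive. On $M$ we have $\mathcal L_0\ge\theta_0\ge2^{l-1}\theta_0$. By (9) and (10), it therefore suffices to prove that $\mathcal L_j\ge2^{l-1}\theta_j$ on $M$.

Fix a pool and a point of $M$, and omit the pool index from the variables and coefficients. Since $x^L=0$, inequalities 7 and 8 give $q_w^Lx_k\le\xi_{kw}\le q_w^Ux_k$. For $w\ge2$, put $\sigma_{kw}=q_w^L$ if $\alpha_{kw}\ge0$, and $\sigma_{kw}=q_w^U$ otherwise. Then

$$\mathcal L_j\ge\sum_k\Bigl(\beta_kx_k+\alpha_{k1}\xi_{k1}+\sum_{w\ge2}\alpha_{kw}\sigma_{kw}x_k\Bigr).$$

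Group the products according to the vector $\sigma=(\sigma_{k2},\dots,\sigma_{kl})$. There are at most $2^{l-1}$ groups.

Apply Lemma 5.1 to the first quality. It expresses the sum over one group as a convex combination of the values of $\mathcal L_j$ at two points of $G$. The first has qualities $(q_1^L,\sigma)$ and flows $a_k$ on the group. The second has qualities $(q_1^U,\sigma)$ and flows $b_k$ on the group. In both, the other flows out of the pool are zero. Each group therefore contributes at least $\theta_j$. As $\theta_j\le0$, we obtain $\mathcal L_j\ge2^{l-1}\theta_j$.

The equality case follows from the inequality just proved and Theorem 6.3 with $r=2^l$. □

## 8. Conclusions

For formulation (P) with finite variable bounds, the Lagrangian and McCormick bounds come from minimizing one affine function over the nested sets $G$ and $M$. The inclusion gives dominance, and identity 11 gives equality for a single quality. One explicit family gives strict improvement for every larger number of qualities, with no numerical computation. Among instances with zero lower bounds on flows and nonnegative demands, the same family attains the largest possible factor, $2^{l-1}$.

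## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956–1972.

(2) Alfaki, M.; Haugland, D. Strong Formulations for the Pooling Problem. *J. Global Optim.* **2013**, *56*, 897–916.

(3) Balas, E. Disjunctive Programming and a Hierarchy of Relaxations for Discrete Optimization Problems. *SIAM J. Algebraic Discrete Methods* **1985**, *6*, 466–486.

(4) Ben-Tal, A.; Eiger, G.; Gershovitz, V. Global Minimization by Reducing the Duality Gap. *Math. Program.* **1994**, *63*, 193–212.

(5) Boland, N.; Dey, S. S.; Kalinowski, T.; Molinaro, M.; Rigterink, F. Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions. *Math. Program.* **2017**, *162*, 523–535.

(6) Dey, S. S.; Gupte, A. Analysis of MILP Techniques for the Pooling Problem. *Oper. Res.* **2015**, *63*, 412–427.

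(7) Geoffrion, A. M. Lagrangean Relaxation for Integer Programming. *Math. Program. Study* **1974**, *2*, 82–114.

(8) Gupte, A.; Ahmed, S.; Dey, S. S.; Cheon, M. S. Relaxations and Discretizations for the Pooling Problem. *J. Global Optim.* **2017**, *67*, 631–669.

(9) Gupte, A.; Kalinowski, T.; Rigterink, F.; Waterer, H. Extended Formulations for Convex Hulls of Some Bilinear Functions. arXiv:1702.04813.

(10) Haverly, C. A. Studies of the Behavior of Recursion for the Pooling Problem. *ACM SIGMAP Bull.* **1978**, *25*, 19–28.

(11) Luedtke, J.; Namazifar, M.; Linderoth, J. Some Results on the Strength of Relaxations of Multilinear Functions. *Math. Program.* **2012**, *136*, 325–351.

(12) McCormick, G. P. Computability of Global Solutions to Factorable Nonconvex Programs: Part I. Convex Underestimating Problems. *Math. Program.* **1976**, *10*, 147–175.

(13) Oh, H.-J.; Yang, B. On the Convexification of a Bilinearly Constrained Set with a Common Variable. arXiv:2610.16116, 2026.

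(14) Padberg, M. The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives. *Math. Program.* **1989**, *45*, 139–172.

(15) Rikun, A. D. A Convex Envelope Formula for Multilinear Functions. *J. Global Optim.* **1997**, *10*, 425–437.

(16) Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, 1986.

(17) Sherali, H. D.; Adams, W. P. A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM J. Discrete Math.* **1990**, *3*, 411–430.

(18) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002.
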